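\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{param}{Parameter Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\av}{\operatorname{av}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
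\newcommand{\Avg}{\mathtt{Avg}}
\newcommand{\Solve}{\mathtt{Solve}}
\newcommand{\Refine}{\mathtt{Refine}}
\newcommand{\mlda}{\texttt{MLDA}}

\title{Jointly Optimal Sample and Communication Complexities for Decentralized Stochastic Minimax Optimization under Arbitrary Communication Patterns and Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how much $M$ agents must communicate to find an $\epsilon$-stationary point of a nonconvex strongly-concave minimax problem, for \emph{any} list of allowed transmission patterns and \emph{any} prices on them. This covers rounds and messages on directed networks, broadcast, interference constraints, client cohorts, and all weighted combinations of these. The answer is $\Gamma L\Delta\epsilon^{-2}$. Here $\Gamma$ is determined by the condition number $\kappa$ and by a one-shot problem: the price of contacting enough agents to approximately span the mean of their vectors. A multilevel descent ascent method attains this bound. At the same time, its leading sample complexity is the optimal $O(\kappa^{3/2}L\Delta\sigma M^{-1}\epsilon^{-3})$ per agent. The matching lower bound holds for all linear-span protocols. It uses tensor powers to turn any hard averaging instance into a hard minimax instance.
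\end{abstract}

\section{Introduction}
Suppose that $M\ge2$ agents, indexed by $\cV=\{1,\dots,M\}$, wish to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^{d_x}}\ \max_{y\in\R^{d_y}}\ f(x,y)\triangleq\frac1M\sum_{i=1}^M f_i(x,y).
\end{equation}
Each $f_i$ is $L$-smooth, $\mu$-strongly concave in $y$ and possibly nonconvex in $x$. Agent $i$ sees only stochastic gradients of $f_i$, of variance at most $\sigma^2$. The goal is a point at which $\Phi(x)\triangleq\max_yf(x,y)$ has gradient norm at most $\epsilon$. We write $\kappa=L/\mu$, and $\Delta$ for the initial gap of $\Phi$.

Zhang, Mancino-Ball, Aybat and Xu \cite{source} showed that one method, \texttt{DGDA-VR}, needs only $O(\epsilon^{-3})$ samples and $O(\epsilon^{-2})$ communication rounds. They designed it to suit a wide range of computing environments, and they left open whether its dependence on $\kappa$ and on the network can be reduced. Their work leads to a broader question. \emph{Given the environment in which the agents actually operate, how much communication is needed, and can that amount be achieved at no cost in samples?}

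Bounds in terms of the spectral gap do not answer this question. They concern the worst graph with that gap, and they count only rounds. In practice, links may be one-way or expensive, transmissions may interfere, and a server may reach clients only in prescribed groups. We show that all such environments obey one formula.

\paragraph{Contributions.}
Fix a coordinating agent $o$. Suppose that the agents in a set $U$ hold vectors of norm at most one. Let $\av_o(U,\delta)$ be the worst-case price of contacting enough of them that their vectors span a $\delta$-approximation of the mean. Define
\begin{equation}\label{eq:Gamma}
\Gamma\triangleq\min_{o\in\cV}\ \max_{\emptyset\ne U\subseteq\cV}\ h\Big(\frac{\kappa|U|}{M}\Big)\ \sup_{\delta>0}\ \delta\cdot\av_o(U,\delta),
\qquad h(s)\triangleq\min\{s,\sqrt s\}.
\end{equation}
For every communication model in the sense of Definition~\ref{def:model}, and all small $\epsilon$, we prove the following.
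\begin{enumerate}
\item Our method \mlda{} solves \eqref{eq:problem} at expected communication price $\tO(\Gamma L\Delta\epsilon^{-2})$.
\item In the same run, each agent makes $O(\kappa^{3/2}L\Delta\sigma M^{-1}\epsilon^{-3})$ oracle calls, plus terms of order $\epsilon^{-2}$. This matches the lower bound of \cite{zwy}.
\item Every linear-span protocol pays $\tilde\Omega(\Gamma L\Delta\epsilon^{-2})$, even with exact gradients, unlimited local computation and messages of unlimited length.
\item When there are several resources, such as rounds and the traffic on each link, every achievable budget is achievable up to logarithms with the optimal number of samples.
\end{enumerate}
Both communication bounds include nonconvex minimization as the case $\kappa=1$.

\paragraph{Notation and definitions.}
We write $z=(x,y)$, $y^*(x)=\arg\max_yf(x,y)$ and $m_U=|U|/M$. Norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $\tO$ and $\tilde\Omega$ hide powers of $\log(M\kappa H)$, with $H$ as in Assumption~\ref{as:init}. They hide nothing that depends on $\epsilon$, the dimension or the prices. We often use that $h(ts)\ge t\,h(s)$ for $t\in[0,1]$.

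\paragraph{Organization.}
After discussing related work, we give the assumptions and the communication model. We then present the method and the main results, and evaluate $\Gamma$ in examples. The proofs of the main results are in the appendix.

\section{Related Work}
\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Method & Environment & Oracle comp. & Comm.\ comp.\\
\midrule
\texttt{DGDA-VR} \cite{source} & rounds, doubly stochastic $W$ & $O(M\kappa^3\chi)$ & $O(\kappa^2\chi)$\\
DREAM \cite{dream} & rounds, symmetric $W$ & $O(\kappa^3)$ & $\tO(\kappa^2/\sqrt{1-\rho})$\\
VR-SPDE \cite{spde}$^\dagger$ & one machine & $O(\kappa^{3/2})$ & --\\
\textbf{This paper} & any patterns and prices & $O(\kappa^{3/2})$ & $\tO(\Gamma)$\\
\midrule
Lower bounds & any patterns and prices & $\Omega(\kappa^{3/2})$ \cite{zwy} & $\tilde\Omega(\Gamma)$ (Theorem~\ref{thm:lower})\\
\bottomrule
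\end{tabular}
\caption{Leading terms. Oracle calls are summed over agents, in units of $L\Delta\sigma\epsilon^{-3}$. Communication is in units of $L\Delta\epsilon^{-2}$. The mixing matrix $W$ has spectral gap $1-\rho$, and $\chi=\max\{\kappa,(1-\rho)^{-2}\}$. $^\dagger$For stationarity of the Moreau envelope.}
\end{table}

\paragraph{Decentralized optimization.}
Standard round lower bounds split a chain of coordinates between two distant groups of agents \cite{as,scaman,sunhong,yuan}; directed networks are treated in \cite{liang}. That technique detects only distances, and Section~\ref{sec:examples} shows that distances do not determine $\Gamma$. Closest in aim is Tyurin \cite{tyurin}, who finds the optimal time for nonconvex stochastic minimization on graphs with symmetric bandwidths. His model charges per coordinate and ours per vector, so neither result contains the other.

\paragraph{Minimax optimization.}
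On one machine, the deterministic complexity is $\sqrt\kappa L\Delta\epsilon^{-2}$ up to logarithms \cite{ljj,zygkh,ltzj}. Under mean-squared smoothness the stochastic complexity has order $\kappa^{3/2}\epsilon^{-3}$ \cite{zwy,spde}. Zhou \cite{zhou} settles finite sums under averaged smoothness. Counting component gradients, as he does, corresponds to one particular model: a star with unit price per message.

\paragraph{Comparison of techniques.}
Our outer loop is a proximal point method. As in \cite{zhou}, it has initial and final refinement phases and keeps a SPIDER estimator \cite{spider} across subproblems. Nested and tree-shaped estimators appear in \cite{snvrg,arora}. We remove bias as in \cite{bg}; Sidford and Zhang \cite{sz} do the same for quantum mean estimation, where accuracy $\delta$ also costs $1/\delta$. The inner solver draws on negative momentum \cite{katyusha,am}, optimistic steps \cite{popov} and partial conjugation \cite{kg}.

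Our lower bound joins a variant of the chain of \cite{cdhs} by dual paths, as in \cite{zygkh,ltzj}. Its weakly coupled case is related to the lifting in \cite{zwy} and to the dense hiding of \cite{ptj}. To our knowledge, the formula \eqref{eq:Gamma}, the accelerated solver on dyadic time scales and the tensor-power construction are new.

\section{Preliminaries}
\begin{assumption}\label{as:sc}
Each $f_i(x,\cdot)$ is $\mu$-strongly concave.
\end{assumption}
\begin{assumption}\label{as:oracle}
Agent $i$ can draw independent samples $\xi$ and evaluate $\tilde\nabla f_i(\cdot\,;\xi)$ at two points. For all $z,z'$, we have $\E\tilde\nabla f_i(z;\xi)=\nabla f_i(z)$ and
\[
\E\|\tilde\nabla f_i(z;\xi)-\nabla f_i(z)\|^2\le\sigma^2,\qquad
\E\|\tilde\nabla f_i(z;\xi)-\tilde\nabla f_i(z';\xi)\|^2\le L^2\|z-z'\|^2 .
\]
\end{assumption}
\begin{assumption}\label{as:init}
$\Phi(0)-\inf\Phi\le\Delta$, and $\|\nabla f(0)\|^2\le HL\Delta$ for a known $H\ge1$.
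\end{assumption}
These are the assumptions on the functions in \cite{source}, together with a bound $H$ that enters only through logarithms. They imply that each $f_i$ is $L$-smooth and that $\Phi$ is $2\kappa L$-smooth \cite[Lemma 1]{source}.

\begin{definition}[Communication model]\label{def:model}
A model is a finite list of \emph{operations} $E\subseteq\cV\times\cV$, whose union is strongly connected, with prices $p(E)\ge0$. Performing $E$ costs $p(E)$. It lets each agent $i$ send one vector of $\R^{d_x+d_y}$ to all $j$ with $(i,j)\in E$.

A \emph{schedule} is a sequence $(E_1,\dots,E_n)$ of operations, and its price is $\sum_tp(E_t)$. A \emph{walk} in it is a sequence of agents $(i_0,\dots,i_n)$ with $i_t=i_{t-1}$ or $(i_{t-1},i_t)\in E_t$ for each $t$. We say that the walk is at $i_t$ at time $t$.
\end{definition}
For rounds on a digraph, the only operation is the whole arc set. For messages, each arc is an operation. Out-stars model broadcast, and matchings model one-partner constraints.

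\begin{definition}[Polling and averaging prices]
The \emph{polling price} $c_o(S)$ of $S\subseteq\cV$ is the least price of a schedule with walks from $o$ to every $i\in S$, plus the least price of a schedule with walks from every $i\in S$ to $o$. For $\emptyset\ne U\subseteq\cV$, let
\[
\av_o(U,\delta)\triangleq\max_{\phi}\ \min\Big\{c_o(S):S\subseteq U,\ \dist\Big(\tfrac1{|U|}\textstyle\sum_{i\in U}\phi_i,\ \spn\{\phi_i\}_{i\in S}\Big)\le\delta\Big\},
\]
where $(\phi_i)_{i\in U}$ ranges over families of Euclidean vectors of norm at most one.
\end{definition}
The function $c_o$ is monotone and subadditive. At price $c_o(S)$, agent $o$ can send a vector to $S$ and collect a weighted sum of the replies, because partial sums can be merged wherever walks meet. Orthonormal vectors show that $\av_o(U,\delta)=c_o(U)$ for $\delta<1/|U|$. Hence a minimizer $o$ in \eqref{eq:Gamma} satisfies
\begin{equation}\label{eq:full}
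c_o(\cV)\le M\Gamma/\sqrt\kappa .
\end{equation}
Let $d(i,j)$ be the least price of a schedule with a walk from $i$ to $j$. Put $d_o(i)=d(o,i)+d(i,o)$ and $F_o(R)=\{i:d_o(i)\ge R\}$.

\begin{definition}[Span protocol]
Agent $i$ keeps a \emph{memory} $X_i\times Y_i$, where $X_i\subseteq\R^{d_x}$ and $Y_i\subseteq\R^{d_y}$ are subspaces, initially zero. Between operations it may query its oracle finitely often at points of its memory. The two parts of each answer are added to $X_i$ and $Y_i$. An operation adds each sender's entire memory to the memories of its receivers. The output lies in $\sum_iX_i$. All choices may be adaptive and random.
\end{definition}
This is the usual class for communication lower bounds \cite{as,scaman,sunhong}. It contains \texttt{DGDA-VR}, DREAM and our method.

\section{\mlda{} Method}
We describe the \texttt{M}ulti\texttt{L}evel \texttt{D}escent \texttt{A}scent method for $L=1$, which we may assume after dividing $f$ by $L$. A minimizer $o$ of \eqref{eq:Gamma} holds the iterates. Set
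\[
r_i(z)=\nabla_xf_i(z)+2x,\qquad g_i(z)=\nabla_yf_i(z),\qquad\tau=\sqrt\mu .
\]

\paragraph{Averaging.}
Let each $\phi_i$ be a combination of gradient differences of agent $i$ at points known to $o$. The routine $\Avg_b[\phi_i]$ estimates $\frac1M\sum_i\phi_i$ as follows. A random weight vector $\alpha$, given by Lemma~\ref{lem:weights}, is drawn from a common seed. The points are sent to the agents in $\supp\alpha$. Each of them averages $\lceil\kappa(1+b^2/M)\rceil$ independent stochastic evaluations of $\phi_i$, using the same sample at both ends of each difference. Then $o$ collects the $\alpha$-weighted sum. The error is proportional to $1/b$, and the expected price is $\tO(b\Gamma/\sqrt\kappa)$ per point sent.

\paragraph{The subproblem solver.}
Algorithm~\ref{alg:inner} approximates the saddle point of $f(x,y)+\|x-a\|^2$, starting from $z_0$ and an estimate $w$ of $\nabla f(z_0)$. Let $N=2^{J-1}$. On $\{0,\dots,N\}$, draw an \emph{arc} $s\to t$ whenever $t-s$ is a power of two that divides $t$. Let $n_t$ be the number of arcs into $t$. For $t\ge1$, let $l_t$ be the largest power of two dividing $t$, and let $t^-=t-l_t$. For any sequence $(u_t)$, define
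\[
(\D u)_t=\tau u_t+\sum_{s\to t}(u_t-u_s).
\]
We write $\D r_i$ for $\D$ applied to the sequence $r_i(z_t)$.

\begin{algorithm}[h]
\caption{$\Solve(z_0,a,w)$}\label{alg:inner}
\begin{algorithmic}[1]
\STATE $\zeta_0=\omega_0=(x_0,v_0)$ with $v_0=\tau y_0$;\quad $\hat G_0=\big(\tau(w_x+2(x_0-a)),\,-w_y\big)$
\FOR{$t=1,\dots,N$}
\STATE $\omega_t=(x_t,v_t)=\big(\sum_{s\to t}\zeta_s-\eta\hat G_{t^-}\big)/n_t$
\STATE $y_t=\big(v_t+\sum_{s\to t}y_s\big)/(n_t+\tau)$, so that $v_t=(\D y)_t$;\quad $z_t=(x_t,y_t)$
\STATE $\hat G_t=\hat G_{t^-}+\Avg_{l_t}[\delta_{i,t}]$, where $\delta_{i,t}=\big((\D r_i)_t-(\D r_i)_{t^-},\ g_i(z_{t^-})-g_i(z_t)\big)$
\STATE $\zeta_t=\big(\sum_{s\to t}\zeta_s-\eta\hat G_t\big)/n_t$
\ENDFOR
\STATE \textbf{Output:} $\big(Jz_N+\tau\sum_{t=1}^Nz_t\big)/(J+\tau N)$
\end{algorithmic}
\end{algorithm}

\paragraph{The outer loop.}
A \emph{fresh estimate of size $S$} is the average of $S$ new stochastic gradients from every agent. The routine $\Refine(z,a)$ repeats $z\leftarrow\Solve(z,a,w)$ a total of $N_0$ times, each time with a fresh estimate $w$ of $\nabla f(z)$ of size $S_0$. Algorithm~\ref{alg:outer} is the full method.

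\begin{algorithm}[h]
\caption{\mlda{}}\label{alg:outer}
\begin{algorithmic}[1]
\STATE $a^0=0$;\quad $z^0=\Refine(0,a^0)$
\FOR{$k=0,\dots,K-1$}
\IF{$\mathrm{mod}(k,q)=0$}
\STATE $w^k=$ a fresh estimate of $\nabla f(z^k)$ of size $S_1$
\ELSE
\STATE $l=\min\{l_k,q_0\}$;\quad $w^k=w^{k-l}+\Avg_{b(l)}[\nabla f_i(z^k)-\nabla f_i(z^{k-l})]$
\ENDIF
\STATE $z^{k+1}=\Solve(z^k,a^k,w^k)$;\quad $a^{k+1}=x^{k+1}$
\ENDFOR
\STATE \textbf{Output:} $(\hat x,\hat y)=\Refine(z^k,a^k)$ for $k$ uniform in $\{0,\dots,K-1\}$, sent to all agents
\end{algorithmic}
\end{algorithm}

\subsection{Main Results}
\begin{theorem}\label{thm:upper}
Fix any communication model. Suppose Assumptions~\ref{as:sc}--\ref{as:init} hold and $\epsilon^2\le L\Delta$. Under Parameter Condition~\ref{par}, \mlda{} leaves all agents with the same point $(\hat x,\hat y)$, and
\[
\E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2,\qquad \E\|\hat y-y^*(\hat x)\|^2\le\epsilon^2/L^2 .
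\]
The law of its schedule does not depend on the functions. Its expected price is
\[
\tO\big(\Gamma L\Delta\epsilon^{-2}+c_o(\cV)\big),
\]
which is $\tO(\Gamma L\Delta\epsilon^{-2})$ when $\epsilon^2\le L\Delta/M$. The number of oracle calls of each agent is
\[
O\Big(\frac{\kappa^{3/2}L\Delta\sigma}{M\epsilon^3}\Big)+\tO\Big(\frac{\kappa^2L\Delta}{\epsilon^2}+\frac{\kappa^3\sigma^2}{M\epsilon^2}\Big).
\]
\end{theorem}

\begin{remark}
Theorem 5.1 of \cite{zwy} concerns zero-respecting algorithms on one machine under Assumption~\ref{as:oracle}. It shows that they need $\Omega(\kappa^{3/2}L\Delta\sigma\epsilon^{-3})$ calls when $\kappa\ge8$, $\epsilon^2\le cL\Delta$, $\epsilon\sigma\le cL\Delta\sqrt\kappa$ and $\sigma\ge\sqrt\kappa\,\epsilon$. Its hard instance has $\|\nabla f(0)\|=O(\epsilon)$. Giving that instance to every agent shows that our leading sample term is optimal.
\end{remark}

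The next result shows that the price is optimal in each individual model.

\begin{theorem}\label{thm:lower}
Fix any communication model, $\kappa\ge1$, $\sigma\ge0$ and $\epsilon^2\le cL\Delta/(M\log(M\kappa))$. There is an instance with exact gradients, satisfying Assumptions~\ref{as:sc}--\ref{as:init}, on which every span protocol with $\E\|\nabla\Phi(\hat x)\|\le\epsilon$ has expected price at least
\[
\frac{c\,\Gamma}{\log^4(M\kappa)}\cdot\frac{L\Delta}{\epsilon^2}.
\]
\end{theorem}

Since the prices are arbitrary, the theorems also determine every trade-off among communication resources. Suppose that operation $E$ consumes a vector $u(E)\in\R^n_{\ge0}$ of resources. For $\pi\in\R^n_{\ge0}$, let $\Gamma_\pi$ be \eqref{eq:Gamma} with the prices $p(E)=\ip{\pi}{u(E)}$.

\begin{corollary}\label{cor:region}
Let $\epsilon$ be as in Theorem~\ref{thm:lower}, and let $\mathbf b\in\R^n_{>0}$. If a span protocol solves all instances with expected consumption at most $\mathbf b$, then
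\begin{equation}\label{eq:region}
\Gamma_\pi L\Delta\epsilon^{-2}\le\tO(\ip{\pi}{\mathbf b})\qquad\text{for all }\pi\ge0 .
\end{equation}
Conversely, if \eqref{eq:region} holds, then a random choice among versions of \mlda{} has expected consumption $\tO(\mathbf b)$, with the accuracy and sample bounds of Theorem~\ref{thm:upper}.
\end{corollary}

\begin{remark}
Unlike \texttt{DGDA-VR}, our method uses a coordinator, a common seed and knowledge of the model. Theorem~\ref{thm:lower} applies to protocols with or without these features. The weights in $\Avg$ are fixed in advance by a minimax argument. We do not claim that they, or $\Gamma$, can be computed in polynomial time for every model.
\end{remark}

\section{Examples}\label{sec:examples}
Two observations help to evaluate $\Gamma$. First, sampling agents independently (Maurey's argument \cite{pisier}) gives
\[
\av_o(U,\delta)\le\max\{c_o(S):|S|\le\lceil\delta^{-2}\rceil\}.
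\]
Second, split $U$ into $n$ equal cells, and give the cells orthonormal vectors. Then accuracy $\delta=1/(2\sqrt n)$ requires polling agents from at least $3n/4$ cells.

\paragraph{Rounds on a directed network.}
For every strongly connected digraph,
\begin{equation}\label{eq:rounds}
\Gamma=\Theta\Big(\min_o\max_{R>0}\ R\cdot h\big(\kappa|F_o(R)|/M\big)\Big).
\end{equation}
Indeed, $c_o(S)$ lies between $\max_Sd_o$ and $2\max_Sd_o$. Taking $U=F_o(R)$ with equal unit vectors gives the lower bound. For the upper bound, fix $U$ and $\delta<1$, and take the largest $R$ with $|U\cap F_o(R)|>\delta|U|$. Ignoring the agents with $d_o>R$ shows that $\av_o(U,\delta)\le2R$. Moreover $\delta h(\kappa m_U)\le h(\kappa|F_o(R)|/M)$.

So, up to logarithms, minimization is governed by the mean round-trip distance, and minimax problems with $\kappa\ge M$ by its root mean square. In the setting of \cite{source} the diameter is $O(\log M/(1-\rho))$, so $\Gamma=\tO(\sqrt\kappa/(1-\rho))$. In general the effects of $\kappa$ and of the network do not factor. For a clique with a pendant path of $\sqrt M$ agents, \eqref{eq:rounds} gives $\Gamma=\Theta(\min\{\kappa,M^{1/4}\sqrt\kappa\})$.

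\paragraph{Messages on a directed torus.}
Let $M=n^2$, with arcs pointing right and up, each of unit price. Any $k\le M$ agents can be polled with $O(n\sqrt k)$ messages: use one column, $\lceil\sqrt k\rceil$ evenly spaced rows, and a vertical segment for each agent. The two observations, with singleton cells, give $\Gamma=\Theta(\sqrt{M\kappa})$. By \eqref{eq:rounds}, a span protocol that uses every link in every round sends $\tilde\Omega(M)$ times more messages.

\paragraph{Client cohorts.}
Identify $\cV$ with the plane $\mathbb F_n^2$. One agent is a server, which can exchange vectors with one cohort at unit price. If the cohorts are the $n$ rows, the two observations give $\Gamma=\Theta(M^{1/4}\sqrt\kappa)$.

If the cohorts are all the lines, then $\Gamma=\Theta(\sqrt\kappa)$. To see this, recall that two points lie on exactly one line. Hence the mean over a random line has variance at most $\frac1{nM}\sum_i\|\phi_i\|^2$. Extending a family on $U$ by zero gives $\av_o(U,\delta)\le2\min\{n,\lceil1/(nm_U\delta^2)\rceil\}$, so $\delta\av_o(U,\delta)=O(m_U^{-1/2})$. The two models have the same links, distances and cohort size, yet their complexities differ by a factor $M^{1/4}$.

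\section{Conclusion}
For any fixed transmission patterns and prices, the communication complexity of \eqref{eq:problem} is governed by one-shot approximate averaging, and it can be attained with the optimal leading number of samples. It remains open to remove the logarithmic gaps, to extend Theorem~\ref{thm:lower} beyond span protocols, and to compute near-optimal weights efficiently.

\begin{thebibliography}{99}\small
\bibitem{source} X. Zhang, G. Mancino-Ball, N. S. Aybat, Y. Xu. Jointly improving the sample and communication complexities in decentralized stochastic minimax optimization. AAAI, 2024. arXiv:2307.09421.
\bibitem{dream} L. Chen, H. Ye, L. Luo. An efficient stochastic algorithm for decentralized nonconvex-strongly-concave minimax optimization. AISTATS, 2024.
\bibitem{zwy} S. Zhang, Q. Wu, J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206, 2026.
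\bibitem{spde} H. Zhang, M. Zhang, Z. Xu. Single-loop stochastic projected damped extragradient methods for stochastic nonconvex--(strongly) concave minimax optimization. Preprint, 2026.
\bibitem{as} Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.
\bibitem{sunhong} H. Sun, M. Hong. Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms. IEEE Trans.\ Signal Process., 2019.
\bibitem{yuan} K. Yuan et al. Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization. NeurIPS, 2022.
\bibitem{liang} L. Liang, X. Huang, R. Xin, K. Yuan. Understanding the influence of digraphs on decentralized optimization. arXiv:2312.04928, 2023.
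\bibitem{tyurin} A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.
\bibitem{ljj} T. Lin, C. Jin, M. I. Jordan. Near-optimal algorithms for minimax optimization. COLT, 2020.
\bibitem{zygkh} S. Zhang, J. Yang, C. Guzm\'an, N. Kiyavash, N. He. The complexity of nonconvex-strongly-concave minimax optimization. UAI, 2021.
\bibitem{ltzj} H. Li, Y. Tian, J. Zhang, A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. NeurIPS, 2021.
\bibitem{zhou} Q. Zhou. Near-optimal complexity of finite-sum nonconvex-strongly-concave minimax optimization. arXiv:2610.04944, 2026.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
\bibitem{snvrg} D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.
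\bibitem{arora} R. Arora et al. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
\bibitem{bg} J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. Winter Simulation Conference, 2015.
\bibitem{sz} A. Sidford, C. Zhang. Quantum speedups for stochastic optimization. NeurIPS, 2023.
\bibitem{katyusha} Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC, 2017.
\bibitem{am} A. Alacaoglu, Y. Malitsky. Stochastic variance reduction for variational inequality methods. COLT, 2022.
\bibitem{popov} L. D. Popov. A modification of the Arrow--Hurwicz method for search of saddle points. Math.\ Notes, 1980.
\bibitem{kg} D. Kovalev, A. Gasnikov. The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. NeurIPS, 2022.
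\bibitem{cdhs} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points II. Math.\ Program., 2021.
\bibitem{ptj} Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
\bibitem{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. S\'eminaire d'analyse fonctionnelle, 1981.
\bibitem{sion} M. Sion. On general minimax theorems. Pacific J.\ Math., 1958.
\bibitem{lr} T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. J.\ ACM, 1999.
\end{thebibliography}

\appendix
\section{Notation}
In Appendices~\ref{app:conv} and~\ref{app:complexity} we take $L=1$, so $\mu=1/\kappa$. The function $\hat f_i=f_i+\|x\|^2$ is $1$-strongly convex and $3$-smooth in $x$, and $\nabla\hat f_i=(r_i,g_i)$. Define
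\[
\cB_i(z',z)=\hat f_i(z)-\hat f_i(z')+\ip{r_i(z')}{x'-x}+\ip{g_i(z)}{y'-y}.
\]
We write $r,g,\cB$ for the averages over $i$. For $e=(e_x,e_y)$, let $\|e\|_*^2=\|e_x\|^2+\kappa\|e_y\|^2$. Finally, set
\[
\cQ(z',z)=\cB(z',z)+\|r(z')-r(z)\|^2,\qquad \varrho(z',z)=\big\|\big(r(z')-r(z),\,g(z')-g(z)\big)\big\|_* .
\]

\section{The Overview of the Proof}
For the upper bound, we first turn the definition of $\Gamma$ into an unbiased estimator whose accuracy $1/b$ costs about $b\Gamma/\sqrt\kappa$ (Lemmas~\ref{lem:weights} and~\ref{lem:avg}). Algorithm~\ref{alg:inner} asks for accuracy $2^{-j}$ only once in $2^j$ steps, so its $\tO(\sqrt\kappa)$ steps cost $\tO(\Gamma)$. We must show that it still contracts $\cQ$ (Lemmas~\ref{lem:energy}--\ref{lem:solve}). The main difficulty is that $y$ moves quickly, so first differences of $r_i$ are large. The algorithm therefore estimates second differences, which Lemma~\ref{lem:basic}(c) controls through concavity in $y$.

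For the lower bound, we use the vectors of a hard averaging instance as the letters of an alphabet. A query lets an agent append its own letter to a tensor word. A cheap schedule yields only words whose span is far from a certain tensor power. We build a minimax problem in which this tensor power must be approximated many times in succession.

\section{Convergence Analysis}\label{app:conv}
\subsection{Bound of the Averaging Error}
Call a family $(\phi_i)_{i\in\cV}$ \emph{admissible} if $\frac1M\sum_i\|\phi_i\|^2\le1$ and $\max_i\|\phi_i\|^2\le\kappa$. Let $\bar\phi$ be its mean.

\begin{lemma}\label{lem:weights}
For each $b\ge1$ there is a random $\alpha\in\R^M$, taking finitely many values, such that $\E\alpha=\mathbf 1/M$, $\E c_o(\supp\alpha)=\tO(b\Gamma/\sqrt\kappa)$, and $\E\|\sum_i\alpha_i\phi_i-\bar\phi\|^2\le b^{-2}$ for every admissible family.
\end{lemma}
\begin{proof}
\emph{One family.} Fix $\delta>0$ and an admissible family. Split $\cV$ into $U_0=\{i:\|\phi_i\|\le1\}$ and $U_j=\{i:2^{j-1}<\|\phi_i\|\le2^j\}$ for $j\ge1$. At most $n=\lceil\log_2\kappa\rceil+1$ classes are nonempty. By admissibility,
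\[
2^jm_{U_j}\le2\min\{\sqrt{m_{U_j}},\,m_{U_j}\sqrt\kappa\}=2h(\kappa m_{U_j})/\sqrt\kappa .
\]
Class $j$ contributes to $\bar\phi$ the number $2^jm_{U_j}$ times a mean of vectors of norm at most one. Approximate that mean to accuracy $\delta/(n2^jm_{U_j})$. By \eqref{eq:Gamma}, a set of polling price at most $2n\Gamma/(\sqrt\kappa\delta)$ suffices. Adding the classes gives a vector $\alpha$ with $\|\sum_i\alpha_i\phi_i-\bar\phi\|\le\delta$ and
\begin{equation}\label{eq:cheap}
c_o(\supp\alpha)\le2n^2\Gamma/(\sqrt\kappa\,\delta).
\end{equation}

\emph{All families at once.} The squared error is the inner product of the Gram matrix of the family with $(\alpha-\mathbf1/M)(\alpha-\mathbf1/M)^\top$. Admissible Gram matrices form a compact convex set. A bilinear function on two convex sets, one of them compact, satisfies $\inf\sup=\sup\inf$ \cite{sion}. Apply this to the convex hull of the above rank-one matrices, over all $\alpha$ obeying \eqref{eq:cheap}. We obtain a finitely supported random $\alpha(\delta)$ that obeys \eqref{eq:cheap} and has mean squared error at most $2\delta^2$ for every admissible family.

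\emph{Removing the bias.} Let $\delta=1/(5b)$ and $n'=\lceil\log_2M\rceil$. Put $\alpha^j=\alpha(2^{-j}\delta)$ for $j<n'$, and $\alpha^{n'}=\mathbf1/M$. By \eqref{eq:full} and \eqref{eq:cheap}, each $\alpha^j$ has polling price $\tO(2^jb\Gamma/\sqrt\kappa)$. With independent Bernoulli variables $\beta_j$ of mean $2^{-j}$, set
\[
\alpha=\alpha^0+\sum_{j=1}^{n'}2^j\beta_j(\alpha^j-\alpha^{j-1}).
\]
Given all the $\alpha^j$, the mean of $\alpha$ is $\mathbf 1/M$. So the mean squared error is at most $\sum_j2^j\cdot18\cdot4^{-j}\delta^2\le b^{-2}$. The price bound follows from subadditivity.
\end{proof}

\begin{lemma}\label{lem:avg}
Suppose that $\frac1M\sum_i\|\phi_i\|^2\le V$, and that one stochastic evaluation $\tilde\phi_i$ has $\E\|\tilde\phi_i\|^2\le\kappa V$ for every $i$. Then $\Avg_b[\phi_i]$ is unbiased and has variance at most $2V/b^2$.
\end{lemma}
\begin{proof}
By scaling, Lemma~\ref{lem:weights} shows that the weights contribute variance at most $V/b^2$. For orthonormal vectors the same lemma gives $\E\|\alpha\|^2\le b^{-2}+M^{-1}$. Hence the independent local errors contribute at most $(b^{-2}+M^{-1})V/(1+b^2/M)=V/b^2$.
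\end{proof}

\subsection{Fundamental Inequalities}
\begin{lemma}\label{lem:basic}
The following statements hold. Parts (a) and (c) also hold without the index $i$.
\begin{enumerate}
\item[(a)] $2\cB_i(z',z)\ge\|x'-x\|^2+\mu\|y'-y\|^2$, and $\|g_i(z')-g_i(z)\|^2\le4\cB_i(z',z)$.
\item[(b)] For any three points,
\[
\cB(z_1,z_3)=\cB(z_1,z_2)+\cB(z_2,z_3)+\ip{x_3-x_2}{r(z_2)-r(z_1)}-\ip{g(z_3)-g(z_2)}{y_2-y_1}.
\]
\item[(c)] Let $z$ and the $z_j$ be arbitrary. For probability weights $p_j$ and $\bar y=\sum_jp_jy_j$,
\begin{equation}\label{eq:jensen}
\Big\|\sum_jp_jr_i(z_j)-r_i(x,\bar y)\Big\|^2\le6\sum_jp_j\cB_i(z_j,z).
\end{equation}
For real numbers $\gamma_j$ with sum zero,
\begin{equation}\label{eq:signed}
\Big\|\sum_j\gamma_jr_i(z_j)\Big\|^2\le2\Big\|\sum_j\gamma_jy_j\Big\|^2+12\|\gamma\|_1\sum_j|\gamma_j|\,\cB_i(z_j,z).
\end{equation}
\item[(d)] $\cQ(z,z'')\le3\cQ(z,z')+4\varrho(z',z'')^2$.
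\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write
\begin{equation}\label{eq:split}
\begin{aligned}
\cB_i(z',z)={}&\big[\hat f_i(z)+\ip{g_i(z)}{y'-y}-\hat f_i(x,y')\big]\\
&+\big[\hat f_i(x,y')-\hat f_i(z')-\ip{r_i(z')}{x-x'}\big].
\end{aligned}
\end{equation}
The first bracket is a Bregman divergence of $-f_i(x,\cdot)$. So it is at least $\frac\mu2\|y'-y\|^2$, and at least $\frac12\|g_i(x,y')-g_i(z)\|^2$. The second bracket lies between $\frac12\|x'-x\|^2$ and $\frac32\|x'-x\|^2$. Since $\|g_i(z')-g_i(x,y')\|\le\|x'-x\|$, both claims follow.

(b) Expand the definitions.

(c) For any $u$, convexity in $x$ gives
\[
\hat f_i(x+u,y_j)\ge\hat f_i(z)+\ip{g_i(z)}{y_j-y}-\cB_i(z_j,z)+\ip{r_i(z_j)}{u}.
\]
Average over $j$, and use concavity in $y$ on both sides. With $\bar r=\sum_jp_jr_i(z_j)$, this yields
\[
\hat f_i(x+u,\bar y)\ge\hat f_i(x,\bar y)-\sum_jp_j\cB_i(z_j,z)+\ip{\bar r}{u}.
\]
The left side is at most $\hat f_i(x,\bar y)+\ip{r_i(x,\bar y)}{u}+\frac32\|u\|^2$. Taking $u=(\bar r-r_i(x,\bar y))/3$ proves \eqref{eq:jensen}. For \eqref{eq:signed}, apply \eqref{eq:jensen} to the normalized positive and negative parts of $\gamma$, and use that $r_i(x,\cdot)$ is $1$-Lipschitz.

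(d) Let $\varrho=\varrho(z',z'')$ and $D^2=\|x'-x''\|^2+\mu\|y'-y''\|^2$. By (a), and by (b) with $z_1=z_3$, we have $D^2\le\cB(z',z'')+\cB(z'',z')\le\varrho D$. Hence $D\le\varrho$ and $\cB(z',z'')\le\varrho^2$. Now (b) gives
\[
\cB(z,z'')\le\cB(z,z')+\varrho^2+\varrho\|r(z)-r(z')\|+\varrho\sqrt{2\cB(z,z')}.
\]
Add $\|r(z)-r(z'')\|^2\le2\|r(z)-r(z')\|^2+2\varrho^2$ and apply Young's inequality.
\end{proof}

\subsection{Bound of the Subproblem Error}
Fix the inputs of Algorithm~\ref{alg:inner}, let $\eta\le1$, and put $e=w-\nabla f(z_0)$. Let $z^*$ be the saddle point of $f(z)+\ip{e}{z}+\|x-a\|^2$. Thus $r(z^*)=2a-e_x$ and $g(z^*)=-e_y$. Set
\[
\mathbf r_t=r(z_t)-r(z^*),\quad \mathbf g_t=g(z_t)-g(z^*),\quad G_t=\big((\D\mathbf r)_t,-\mathbf g_t\big),\quad \omega^*=(x^*,v^*)=(x^*,\tau y^*).
\]
Also let $\cP_t=\cB(z_t,z^*)$ and $\cQ_0=\cQ(z_0,z^*)$. Then $\hat G_0=G_0$ and $G_t-G_{t^-}=\frac1M\sum_i\delta_{i,t}$. Lemma~\ref{lem:basic}(a) gives $\|\omega_0-\omega^*\|^2\le2\cQ_0$ and $\|G_0\|^2\le4\cQ_0$.

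Let $\varepsilon_t$ be the error of the call to $\Avg$ at step $t$. Let $V_t$ be the least $V$ for which the hypothesis of Lemma~\ref{lem:avg} holds at that call, given the past. With $Y_t=\sum_{s\to t}\cB(z_s,z_t)$, define
\begin{align*}
P&=\E\Big[J\cP_N+\tau\sum_{t=1}^N\cP_t\Big],&
X&=\E\Big[\sum_{\text{arcs }s\to t}\|\omega_t-\omega_s\|^2+J\|\omega_N-\omega^*\|^2\Big],\\
V&=\E\sum_{t=1}^NV_t,&
Y&=\E\sum_{t=1}^N\big[Y_t+\tau\cB(z^*,z_t)\big].
\end{align*}
These are finite, since all iterates are square integrable by induction.

The arcs of each length form a path from $0$ to $N$. Therefore
\begin{equation}\label{eq:flow}
\sum_{\text{arcs }s\to t}(u_t-u_s)=J(u_N-u_0)\quad\text{for every sequence }(u_t).
\end{equation}
Each $t$ with $0<t<N$ has exactly $n_t\le J$ outgoing arcs, and $n_N=J$.

Let $I_s=[s,s+l_s)\cap[1,N]$. Iterating the map $t\mapsto t^-$ from $t$ visits $s\ge1$ exactly when $t\in I_s$. Hence $\hat G_t-G_t=\sum_{s:\,t\in I_s}\varepsilon_s$, a sum of at most $J$ terms. The $\varepsilon_s$ are martingale differences with $\E\|\varepsilon_s\|^2\le2\E V_s/l_s^2$. Moreover $\omega_t-\zeta_t=\eta(\hat G_t-\hat G_{t^-})/n_t$. It follows that
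\begin{equation}\label{eq:errors}
\E\sum_t\|\hat G_t-G_t\|^2\le2V,\qquad \E\Big\|\sum_t(\hat G_t-G_t)\Big\|^2\le2V,\qquad \E\sum_tn_t\|\omega_t-\zeta_t\|^2\le3\eta^2V .
\end{equation}

\begin{lemma}\label{lem:energy}
$P+Y+X/(8\eta)\le2J\cQ_0/\eta+7\eta J^2V$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:basic}(b) to $(z_s,z_t,z^*)$ for each $s\to t$, and add $\tau$ times the identity for $(z^*,z_t,z^*)$. For every $t\ge0$ this gives
\begin{equation}\label{eq:identity}
\ip{G_t}{\omega_t-\omega^*}=(\D\cP)_t+Y_t+\tau\cB(z^*,z_t).
\end{equation}
By \eqref{eq:flow}, $\E\sum_{t\ge1}\ip{G_t}{\omega_t-\omega^*}=P+Y-J\cP_0$.

Since $\eta\hat G_t=\sum_{s\to t}(\zeta_s-\zeta_t)$ for $t\ge1$, we have
\[
2\eta\ip{\hat G_t}{\omega_t-\omega^*}=\sum_{s\to t}\big(\|\zeta_s-\omega^*\|^2-\|\zeta_t-\omega^*\|^2-\|\omega_t-\zeta_s\|^2+\|\omega_t-\zeta_t\|^2\big).
\]
Sum over $t$ and apply \eqref{eq:flow}. Use $\|\omega_t-\zeta_s\|^2\ge\frac12\|\omega_t-\omega_s\|^2-\|\omega_s-\zeta_s\|^2$, and the analogous bound for $\|\zeta_N-\omega^*\|^2$. With \eqref{eq:errors}, we obtain
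\[
\E\sum_{t\ge1}\ip{\hat G_t}{\omega_t-\omega^*}\le J\cQ_0/\eta-X/(4\eta)+3\eta V .
\]

It remains to compare $\hat G_t$ with $G_t$. The point $\omega_s$ is fixed before $\varepsilon_s$ is drawn, so
\[
\E\sum_{t\ge1}\ip{G_t-\hat G_t}{\omega_t-\omega^*}=\E\sum_{s\ge1}\sum_{t\in I_s}\ip{\varepsilon_s}{\omega_s-\omega_t}.
\]
Let $X_s=\sum_{u\in I_s}\|\omega_u-\omega_{u^-}\|^2$. For $t\in I_s$, the difference $\omega_t-\omega_s$ is a sum of at most $J$ of these increments, so its norm is at most $\sqrt{JX_s}$. Also $\E\sum_sX_s\le JX$. By Cauchy--Schwarz, the last display is at most
\[
\E\sum_sl_s\|\varepsilon_s\|\sqrt{JX_s}\le J\sqrt{2VX}\le X/(8\eta)+4\eta J^2V .
\]
Combining the three estimates proves the lemma.
\end{proof}

\begin{lemma}\label{lem:variance}
$V\le CJ^2(Y+X/\eta+\cQ_0+\eta V)$.
\end{lemma}
\begin{proof}
For an arc $s\to t$, let $Z_{s,t}=\sum_{u\to s}\cB(z_u,z_t)$. Let $Z$ be the expected sum of $Z_{s,t}$ over all arcs.

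Fix $t$ and let $s=t^-$. The coefficients of $(\D\,\cdot)_t-(\D\,\cdot)_s$ sum to zero and have $\ell_1$ norm $O(J)$. Applied to $y$, they give $v_t-v_s$. So \eqref{eq:signed} with $z=z_t$, together with Lemma~\ref{lem:basic}(a), gives
\[
\frac1M\sum_i\|\delta_{i,t}\|^2\le C\big(\|v_t-v_s\|^2+J^2Y_t+JZ_{s,t}\big).
\]
Next, $\delta_{i,t}$ consists of $O(J)$ differences along arcs into $t$ or $s$, with coefficients of modulus at most one. Since $\|z'-z\|^2\le2\kappa\cB(z',z)$, one stochastic evaluation has second moment at most $CJ\kappa(Y_t+Y_s)$. Each $s$ equals $t^-$ for at most $J$ values of $t$. Hence
\begin{equation}\label{eq:VZ}
V\le C(X+J^2Y+JZ).
\end{equation}

To bound $Z$, take any arc $s\to t$. Apply Lemma~\ref{lem:basic}(b) to $(z_u,z_s,z_t)$ for each $u\to s$, and add $\tau$ times the identity for $(z^*,z_s,z_t)$. Dropping $\tau\cB(z^*,z_t)\ge0$ gives
\[
Z_{s,t}\le Y_s+\tau\cB(z^*,z_s)+2J\cB(z_s,z_t)+\ip{x_t-x_s}{(\D\mathbf r)_s}-\ip{\mathbf g_t-\mathbf g_s}{v_s-v^*}.
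\]
The last term, with its sign, equals
\[
\ip{\mathbf g_t}{v_t-v_s}-\big[\ip{\mathbf g_t}{v_t-v^*}-\ip{\mathbf g_s}{v_s-v^*}\big],
\]
and the brackets telescope by \eqref{eq:flow}. Both $\tau\cB(z^*,z_0)$ and $\ip{\mathbf g_0}{v_0-v^*}$ are at most $\|G_0\|\|\omega_0-\omega^*\|\le3\cQ_0$; for the first, use \eqref{eq:identity} at $t=0$. Let $A=\E\sum_{t=0}^N\|G_t\|^2$. Summing over the arcs and using Cauchy--Schwarz, we get
\[
Z\le C\big(JY+J\cQ_0+\sqrt{JXA}\big)\le C\big(JY+J\cQ_0+JX/\eta+\eta A\big).
\]
Finally, $\eta^2\|\hat G_t\|^2\le J\sum_{s\to t}\|\zeta_s-\zeta_t\|^2$ for $t\ge1$. With \eqref{eq:errors}, this gives $A\le C(\cQ_0+JX/\eta^2+JV)$. Thus $Z\le CJ(Y+\cQ_0+X/\eta+\eta V)$, and \eqref{eq:VZ} completes the proof.
\end{proof}

Let $z(a)$ be the saddle point of the unperturbed function $f+\|x-a\|^2$, and put $\cQ^a(z)=\cQ(z,z(a))$.

\begin{lemma}\label{lem:solve}
There are absolute constants $c_1,C_1$ with the following property. If $\theta\le1/2$, $\eta=c_1/J^4$ and $N\ge C_1\sqrt\kappa J^5/\theta$, then the output $z^+$ of Algorithm~\ref{alg:inner} satisfies
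\[
\E\cQ^a(z^+)\le\theta\,\cQ^a(z_0)+5\|e\|_*^2 .
\]
\end{lemma}
\begin{proof}
For small $c_1$, Lemma~\ref{lem:variance} gives $V\le CJ^2(Y+X/\eta+\cQ_0)$, and the last term of Lemma~\ref{lem:energy} can then be absorbed. Fixing such a $c_1$, we obtain
\[
P\le CJ^5\cQ_0,\qquad X\le CJ\cQ_0,\qquad V\le CJ^7\cQ_0 .
\]
Write $z^+=\sum_tp_tz_t$, $\bar\cP=\sum_tp_t\cP_t$ and $\Lambda=J+\tau N$, so that $\E\bar\cP=P/\Lambda$. The first bracket in \eqref{eq:split} is convex in $y'$. Hence $\cB(z^+,z^*)\le3\bar\cP$ and $\|x^+-x^*\|^2\le2\bar\cP$. By \eqref{eq:jensen} with $z=z^*$,
\[
\|r(z^+)-r(z^*)\|\le3\|x^+-x^*\|+\sqrt{6\bar\cP}+\Big\|\sum_tp_t\mathbf r_t\Big\|.
\]
By \eqref{eq:flow},
\[
\Lambda\sum_tp_t\mathbf r_t=J\mathbf r_0+\sum_{t\ge1}(\D\mathbf r)_t,\qquad \sum_{t\ge1}\hat G_t=\frac J\eta(\zeta_0-\zeta_N).
\]
Also $\E\|\zeta_0-\zeta_N\|^2\le C(\cQ_0+X/J+\eta^2V)\le C\cQ_0$. With \eqref{eq:errors}, this gives $\E\|\sum_tp_t\mathbf r_t\|^2\le CJ^{10}\cQ_0/\Lambda^2$. Therefore, for large $C_1$,
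\[
\E\cQ(z^+,z^*)\le C\big(J^5/\Lambda+J^{10}/\Lambda^2\big)\cQ_0\le\theta\cQ_0/9 .
\]
Since $\varrho(z^*,z(a))=\|e\|_*$, two applications of Lemma~\ref{lem:basic}(d) finish the proof.
\end{proof}

\section{Complexity Analysis}\label{app:complexity}
\begin{param}\label{par}
Let $\theta$ be a sufficiently small absolute constant. Let $J\ge2$ be the least integer with $2^{J-1}\ge C_1\sqrt\kappa J^5/\theta$, and let $\eta=c_1/J^4$. Let $q_0$ be the least power of two with $q_0\ge M$. Let $q$ be the least positive multiple of $q_0$ with $q\ge\sigma/(\epsilon\sqrt\kappa)$. Set
\[
K=\Big\lceil\frac{\Delta}{\theta\epsilon^2}\Big\rceil,\quad
S_1=1+\Big\lfloor\frac{\kappa\sigma^2}{\theta M\epsilon^2}\Big\rfloor,\quad
S_0=1+\Big\lfloor\frac{\kappa^3\sigma^2}{\theta M\epsilon^2}\Big\rfloor,\quad
N_0=\lceil\log_2(8H\kappa^2)\rceil .
\]
Finally, set $b(l)^2=\kappa l^2\log_2(q_0)/\theta$ for $l<q_0$, and $b(q_0)^2=\kappa qq_0/\theta$.
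\end{param}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Refinement.} A fresh estimate of size $S$ has $\E\|e\|_*^2\le\kappa\sigma^2/(MS)$. So Lemma~\ref{lem:solve} gives
\begin{equation}\label{eq:refine}
\E\cQ^a(\Refine(z,a))\le\frac{\cQ^a(z)}{8H\kappa^2}+\frac{10\theta\epsilon^2}{\kappa^2}.
\end{equation}
By Lemma~\ref{lem:basic}(d), $\cQ^{0}(0)\le4\|\nabla f(0)\|_*^2\le4\kappa H\Delta$. Hence $\E\cQ^{0}(z^0)\le\Delta$.

\emph{Descent.} Let $p^k$ be the primal part of $z(a^k)$. It attains the minimum in $\Phi_1(a^k)\triangleq\min_x\{\Phi(x)+\|x-a^k\|^2\}$, so $\nabla\Phi(p^k)=2(a^k-p^k)$. With sums over $0\le k<K$, define
\begin{align*}
Q&=\textstyle\sum_k\E\cQ^{a^k}(z^k),& D&=\textstyle\sum_k\E\|p^k-a^k\|^2,\\
Q^+&=\textstyle\sum_k\E\cQ^{a^k}(z^{k+1}),& \Xi&=\textstyle\sum_k\E\|w^k-\nabla f(z^k)\|_*^2 .
\end{align*}
We have $\|a^{k+1}-p^k\|^2\le2\cQ^{a^k}(z^{k+1})$ and
\[
\Phi_1(a^{k+1})\le\Phi_1(a^k)-\|p^k-a^k\|^2+\|p^k-a^{k+1}\|^2 .
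\]
Lemma~\ref{lem:basic}(d) also gives $\cQ^{a'}(z)\le3\cQ^a(z)+16\|a'-a\|^2$. Summing these inequalities and Lemma~\ref{lem:solve}, we get
\begin{equation}\label{eq:outer}
D\le\Delta+2Q^+,\qquad Q\le\Delta+67Q^++32D,\qquad Q^+\le\theta Q+5\Xi .
\end{equation}

\emph{Estimation error.} Define a metric by
\[
\mathsf d(z,z')^2=\mu\|z-z'\|^2+\frac1M\sum_i\|g_i(z)-g_i(z')\|^2 .
\]
Lemma~\ref{lem:basic}(a) gives $\mathsf d^2\le6\cB$. Passing through $z(a^k)$, we get $\sum_k\E\,\mathsf d(z^k,z^{k+1})^2\le12(Q+Q^+)$.

The routine $\Avg$ is linear, so we may apply Lemma~\ref{lem:avg} after scaling the $x$-components by $\sqrt\mu$. Thus the call at step $k$ has error $\varepsilon^k$ with
\[
\E\|\varepsilon^k\|_*^2\le\frac{2\kappa}{b(l)^2}\,\E\,\mathsf d(z^k,z^{k-l})^2\le\frac{2\kappa l}{b(l)^2}\sum_{j=k-l}^{k-1}\E\,\mathsf d(z^j,z^{j+1})^2 .
\]
These errors and those of the fresh estimates are martingale differences. The error $\varepsilon^k$ enters at most $l$ estimates if $l<q_0$, and at most $q$ estimates if $l=q_0$. For fixed $l$, the intervals $[k-l,k)$ are disjoint. There are $\log_2q_0$ values $l<q_0$. Hence
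\[
\Xi\le48\theta(Q+Q^+)+\theta K\epsilon^2 .
\]
For small $\theta$, this and \eqref{eq:outer} imply $Q+D\le C(\Delta+\theta K\epsilon^2)\le C\theta K\epsilon^2$, with $C$ independent of $\theta$.

\emph{Accuracy.} For the random index $k$, it follows that $\E\|\nabla\Phi(p^k)\|^2\le C\theta\epsilon^2$. By \eqref{eq:refine}, the output $\hat z$ has $\E\cQ^{a^k}(\hat z)\le C\theta\epsilon^2/\kappa^2$. Smoothness of $\Phi$, strong concavity and Lemma~\ref{lem:basic}(a) give
\[
\|\nabla\Phi(\hat x)-\nabla\Phi(p^k)\|^2\le8\kappa^2\cQ^{a^k}(\hat z),\qquad
\|\hat y-y^*(\hat x)\|^2\le\kappa^2\|g(\hat z)\|^2\le4\kappa^2\cQ^{a^k}(\hat z).
\]
Both accuracy claims follow for small $\theta$.

\emph{Price.} We have $N=\tO(\sqrt\kappa)$ and $\sum_tl_t\le JN$, and each call inside $\Solve$ sends $O(J)$ points. So one run of $\Solve$ has expected price $\tO(\Gamma)$. In the outer loop, each $l<q_0$ occurs at most $K/l$ times, at expected price $\tO(l\Gamma)$. The positive multiples of $q_0$ cost $O(Kc_o(\cV)/q_0)=O(K\Gamma)$ in total, by \eqref{eq:full}. The step $k=0$, the refinements and the final broadcast add $\tO(c_o(\cV)+\Gamma)$. Only the common seed determines which operations are performed.

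\emph{Samples.} Since $\sum_tl_t^2\le2N^2$, one run of $\Solve$ takes $\tO(\kappa^2)$ oracle calls per agent. The outer calls with $l<q_0$ take $\tO(K\kappa^2)$ in total. Those with $l=q_0$ take $O(K\kappa^2q/M)$. The fresh estimates take $(1+K/q)S_1+2N_0S_0$. Substituting $\sigma/(\epsilon\sqrt\kappa)\le q\le2M+\sigma/(\epsilon\sqrt\kappa)$ gives the stated bound.
\end{proof}

\section{Lower Bound Analysis}
Symbols introduced in this section are local to it. We may assume that $\Gamma>0$. Let $B=2\lceil\log_2(4M\kappa)\rceil\ge6$.

\subsection{Hard Alphabets}
An \emph{alphabet} consists of a set $U\subseteq\cV$, vectors $(\phi_i)_{i\in U}$ in a Euclidean space $\cH$, a unit vector $u$ and a number $\vartheta>0$, such that
\begin{equation}\label{eq:alphabet}
\|\phi_i\|\le1,\qquad\ip{\phi_i}{u}=\vartheta,\qquad\frac1{|U|}\sum_{i\in U}\phi_i=\vartheta u .
\end{equation}
The \emph{overlap} of a subspace of $\cH^{\otimes j}$ is the squared norm of the projection of $u^{\otimes j}$ onto it. A set $S\subseteq U$ is \emph{good} if $\spn\{\phi_i\}_{i\in S}$ has overlap greater than $1/2$.

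A walk \emph{carries} the word $(i_1,\dots,i_j)\in U^j$ if it is at $i_1,\dots,i_j$ at some nondecreasing sequence of times. We identify this word with $\phi_{i_1}\otimes\dots\otimes\phi_{i_j}$.

A \emph{cascade} in a schedule consists of nonempty sets $U_1,\dots,U_B\subseteq U$ and times $t_r(i)$, for $i\in U_r$, with the following property. For every $r<B$ and $i\in U_{r+1}$, there is a good set of agents $j\in U_r$, each having a walk from $j$ at time $t_r(j)$ to $i$ at time $t_{r+1}(i)\ge t_r(j)$.

An alphabet is \emph{$\lambda$-hard} if every schedule of price at most $\lambda$ satisfies two conditions:
\begin{itemize}
\item[(H1)] the words of length $B$ carried by its walks span a space of overlap at most $1/(2\kappa)$;
\item[(H2)] it contains no cascade.
\end{itemize}

The next lemma uses the standard ball-growing argument \cite{lr}.

\begin{lemma}\label{lem:root}
There is an agent $o$ with the following property. For every $R>0$ there are sets $A_1,A_2$ with $|A_1|=|A_2|\ge|F_o(R)|/16$ such that $d(i,j)>R/(4B)$ for all $i\in A_1$ and $j\in A_2$.
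\end{lemma}
\begin{proof}
Let $R_0$ be the least radius at which some agent has more than $M/8$ agents in both its closed out-ball and its closed in-ball. Let $o$ be such an agent. It suffices to find large enough sets, since the larger one can be trimmed.

Suppose that $R\ge4R_0$. If at least half of $F_o(R)$ has $d(o,j)\ge R/2$, let $A_2$ consist of these agents, and let $A_1$ be the out-ball of $o$ of radius $R_0$. Otherwise at least half has $d(i,o)\ge R/2$. Let $A_1$ consist of these agents, and let $A_2$ be the in-ball. In both cases the distances are at least $R/4$.

Suppose that $R<4R_0$. By symmetry, assume that at least $M/2$ agents have out-balls of radius $R/4$ containing at most $M/8$ agents. Call these agents active, and let $\delta=R/(4\log_2M)$. Pick an active agent. Take the least $k\ge0$ such that its out-ball of radius $(k+1)\delta$ has at most twice as many active agents as its out-ball of radius $k\delta$. Then $k\le\log_2M$. Add the active agents of the smaller ball to $A_1$, and deactivate the larger ball. Repeat until $|A_1|\ge M/16$.

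At that point $|A_1|\le3M/16$, so at most $3M/8$ agents have been deactivated. At least $M/8$ remain active, and they form $A_2$. All distances from $A_1$ to $A_2$ exceed $\delta$.
\end{proof}

\begin{lemma}\label{lem:alphabet}
For some $\lambda>0$ there is a $\lambda$-hard alphabet with $\lambda\vartheta\,h(\kappa m_U)\ge c\Gamma/B^2$ and $\vartheta m_U\ge c/M$.
\end{lemma}
\begin{proof}
Take $o$ from Lemma~\ref{lem:root}. Choose $U^0$ and $\delta_0<1$ such that $\lambda_0=\av_o(U^0,\delta_0)$ satisfies $h(\kappa m_{U^0})\delta_0\lambda_0\ge\Gamma/2$. Since $\av_o(U^0,\cdot)$ is constant on $(0,1/|U^0|)$, we may take $\delta_0\ge1/(2|U^0|)$. Let $(\varphi_i)$ be a family attaining $\lambda_0$. Put $R=\lambda_0/(3B)$ and $F=F_o(R)$.

\emph{Case 1: $|F|\ge\delta_0|U^0|/4$.} Take $A_1,A_2$ from Lemma~\ref{lem:root}, and let $U=A_1\cup A_2$ and $\lambda=R/(4B)$. Set $\phi_i=e_1$ on $A_1$, $\phi_i=e_2$ on $A_2$, $u=(e_1+e_2)/\sqrt2$ and $\vartheta=1/\sqrt2$. Since $m_U\ge\delta_0m_{U^0}/32$, the numerical claims hold.

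A schedule of price at most $\lambda$ has no walk from $A_1$ to $A_2$. So its words of length $B$ have the form $e_2^{\otimes j}\otimes e_1^{\otimes(B-j)}$. Their span has overlap at most $(B+1)2^{-B}\le2^{-B/2}$, which proves (H1). A good set meets both $A_1$ and $A_2$. In a cascade, $U_2$ would therefore contain an agent of $A_2$, and that agent would be reached from $A_1$. This proves (H2).

\emph{Case 2: $|F|<\delta_0|U^0|/4$.} Let $U=U^0\setminus F$, $\lambda=R$ and $\delta=\delta_0/2$. Let $e_i$ be the standard basis of $\R^U$, and let bars denote means over $U$. Define
\[
\phi_i=\tfrac13\big(\varphi_i-\bar\varphi,\ e_i-\bar e,\ \delta\big),\qquad u=(0,0,1),\qquad\vartheta=\delta/3 .
\]
Then \eqref{eq:alphabet} and the numerical claims hold. The last two components show that the Gram matrix of the $\phi_i$ is at least $\vartheta^2I$.

We claim that no $S\subseteq U$ with $c_o(S)<\lambda_0$ is good. The means of $\varphi$ over $U$ and $U^0$ differ by at most $\delta$, so $\dist(\bar\varphi,\spn\{\varphi_i\}_{i\in S})>\delta$. A combination $v=\sum_{i\in S}\alpha_i\phi_i$ with $\sum_i\alpha_i=1$ therefore has $\ip{u}{v}=\vartheta$ and $\|v\|^2\ge2\vartheta^2$. If $\sum_i\alpha_i=0$, then $\ip uv=0$. The claim follows.

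Now fix a schedule of price at most $\lambda$. For $i,i'\in U$, let $S_{ii'}$ be the set of $j$ such that $(i,j,i')$ is carried by a walk. Then
\[
c_o(S_{ii'})\le d(o,i)+2\lambda+d(i',o)\le4\lambda<\lambda_0,
\]
so $S_{ii'}$ is not good. Every vector in the span of the carried words of length $B$ has the form
\[
v=\sum_{i,i'}\phi_i\otimes v_{ii'}\otimes\phi_{i'},\qquad v_{ii'}\in\big(\spn\{\phi_j\}_{j\in S_{ii'}}\big)^{\otimes(B-2)} .
\]
The Gram bound gives $\|v\|^2\ge\vartheta^4\sum_{i,i'}\|v_{ii'}\|^2$. Hence
\[
|\ip{u^{\otimes B}}{v}|\le\vartheta^2\,2^{-(B-2)/2}\sum_{i,i'}\|v_{ii'}\|\le M2^{-(B-2)/2}\|v\|\le\frac{\|v\|}{2\kappa},
\]
which proves (H1).

Suppose that there is a cascade. For $i\in U_r$, let $I_r(i)$ be the set of agents of $U$ with a walk from time $0$ to $i$ at time $t_r(i)$. The numbers $\min_{i\in U_r}|I_r(i)|$ lie in $[1,M]$. So from some $r$ to $r+1$ they grow by a factor of at most two. Take $i\in U_{r+1}$ attaining the minimum, and let $S$ be its good set.

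Each $I_r(j)$ with $j\in S$ is a subset of $I_{r+1}(i)$ of at least half its size. By averaging, some agent lies in at least half of any collection of these subsets. Choosing greedily, we find at most $B$ agents of $U$ that meet them all. Running the schedule once from each of these agents reaches all of $S$, and one more run collects the replies at $i$. Therefore $c_o(S)\le2\lambda B+2\lambda<\lambda_0$, a contradiction. This proves (H2).
\end{proof}

\begin{lemma}\label{lem:tensor}
Take a $\lambda$-hard alphabet and integers $1\le n\le\kappa$ and $\ell\ge nB$. In any schedule of price at most $n\lambda$, the carried words of length $\ell$ span a space of overlap at most $1/2$.
\end{lemma}
\begin{proof}
Split the times greedily into intervals, each containing operations of total price at most $\lambda$. Every interval but the last, together with the operation that follows it, has price greater than $\lambda$. So there are at most $n$ intervals. Let $\Pi_k$ project onto the span of the words of length $B$ carried within interval $k$, with $\Pi_k=0$ if that interval does not exist. Consider the orthogonal projection
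\[
\Pi=(I-\Pi_1)\otimes\dots\otimes(I-\Pi_n)\otimes I\quad\text{on }\cH^{\otimes\ell}.
\]
Split the first $nB$ letters of a carried word into $n$ consecutive blocks of length $B$. Let $k$ be the least index such that block $k$ ends in interval $k$ or earlier. By minimality, that block begins in interval $k$ or later. It therefore lies within interval $k$, and $\Pi$ annihilates the word. On the other hand, (H1) gives $\|\Pi u^{\otimes\ell}\|^2\ge(1-\frac1{2\kappa})^n\ge\frac12$.
\end{proof}

\subsection{The Hard Instance}
Take the alphabet of Lemma~\ref{lem:alphabet}, and a number $\nu\in[1/\kappa,1]$ to be fixed below. Put $s=m_U\vartheta^2/\nu$. If $1<s<B^2$, scale all $\phi_i$ and $\vartheta$ down so that $s=1$. This preserves hardness and reduces $\vartheta$ by a factor of at most $B$. Two regimes remain:
\[
\text{\emph{long}: } s\ge B^2,\ \ \ell=\lfloor\sqrt s\rfloor,\ \ \beta=1;\qquad\quad
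\text{\emph{short}: } s\le1,\ \ \ell=1,\ \ \beta=\min\{\vartheta^{-1},s^{-1/2}\}.
\]
In both, $\beta\vartheta\le1$, $\nu\ell\le1$ and $\ell\le\kappa$.

Fix a smooth function $\psi$ equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,1]$. For $v\in\cH^{\otimes\ell}$, let $v_\perp$ be its component orthogonal to $u^{\otimes\ell}$. For $a\in\R$, define the \emph{gate}
\[
\Psi(a,v)=a\,\ip{u^{\otimes\ell}}{v}\ \psi\Big(\frac{\|v_\perp\|^2}{a^2+\|v\|^2}\Big),\qquad\Psi(0,0)=0 .
\]
It is homogeneous of degree two and smooth away from the origin. On the unit sphere its Hessian is bounded independently of the dimension. So $c_0\Psi$ is $1$-smooth for an absolute constant $c_0\le1$. We use two further properties.
\begin{itemize}
\item[(G1)] Where $v_\perp=0$, the gate and its gradient agree with those of $a\ip{u^{\otimes\ell}}{v}$.
\item[(G2)] $\nabla_v\Psi(0,v)=0$. Also $\partial_a\Psi(0,v)\neq0$ only if $\ip{u^{\otimes\ell}}{v}^2>\|v\|^2/2$.
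\end{itemize}
For $a,a'\in\R$ and $y=(y_0,\dots,y_\ell)$, with $y_0\in\R$ and $y_j\in\cH^{\otimes j}$, let
\begin{align*}
q_i(a,a',y)={}&c_0\sqrt{\nu\ell}\,a\,y_0-c_0\Psi(a',\sqrt{\nu\ell}\,y_\ell)-\frac\nu2\|y\|^2-\frac{\nu\ell}2\|y_\ell\|^2\\
&-\frac12\sum_{j=1}^\ell\big\|(I\otimes\phi_i^\top)y_j-\beta\vartheta\,y_{j-1}\big\|^2,
\end{align*}
where the second line is present only for $i\in U$. Each $q_i$ is $C$-smooth. It is $\nu$-strongly concave in $y$, because the term $\frac{\nu\ell}2\|y_\ell\|^2$ offsets the curvature of the gate.

\begin{lemma}\label{lem:gadget}
We have
\[
\max_y\frac1M\sum_iq_i(a,a',y)=\gamma_1a^2-\gamma aa'+\gamma_2a'^2,\qquad 0\le\gamma,\gamma_1,\gamma_2\le C.
\]
In the long regime $\gamma\ge c$. In the short regime $\gamma\ge c\,\vartheta h(m_U/\nu)$.
\end{lemma}
\begin{proof}
Consider the subspace on which $y_j=\eta_ju^{\otimes j}/\sqrt\nu$ for some $\eta\in\R^{\ell+1}$. By \eqref{eq:alphabet} and (G1), the averaged $y$-gradient at a point of this subspace lies in the subspace. So the maximizer over the subspace is the global maximizer. On the subspace the average equals
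\[
c_0\sqrt\ell\,(a\eta_0-a'\eta_\ell)-\frac12\Big[\|\eta\|^2+\ell\eta_\ell^2+s\sum_{j=1}^\ell(\eta_j-\beta\eta_{j-1})^2\Big].
\]
Let $G$ be the inverse of the matrix of the bracketed form. Then $\gamma=c_0^2\ell G_{0\ell}$, $2\gamma_1=c_0^2\ell G_{00}$ and $2\gamma_2=c_0^2\ell G_{\ell\ell}\le1$.

In the short regime the matrix is $2\times2$ and dominates $I$. Its determinant lies in $[1,6]$, and its off-diagonal entry is $-s\beta$. Since $s\beta=\vartheta h(m_U/\nu)\le1$, the claims follow.

In the long regime, let $w_j=1$ for $j<\ell$ and $w_\ell=1+\ell$. Summing the equations for the first column of $G$ gives
\[
\sum_{j=0}^\ell w_jG_{0j}=1,\qquad s(G_{0,j-1}-G_{0j})=\sum_{k\ge j}w_kG_{0k}\quad(j\ge1).
\]
So $G_{0j}$ is positive and decreasing in $j$, and $G_{00}\le(1+2\ell/s)^\ell G_{0\ell}\le e^2G_{0\ell}$. Also $G_{0\ell}\le1/(2\ell+1)\le G_{00}$. Hence both entries are $\Theta(1/\ell)$.
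\end{proof}

Let $\Upsilon(a)=5\dist(a,[0,1])^2$. For $x=(x_0,\dots,x_T)\in\R^{T+1}$ and $y=(y^1,\dots,y^T)$, define
\begin{equation}\label{eq:instance}
F_i(x,y)=\gamma\Big(\sum_{k=0}^T\Upsilon(x_k)-x_0\Big)+\sum_{k=1}^T\big[q_i(x_{k-1},x_k,y^k)-\gamma_1x_{k-1}^2-\gamma_2x_k^2\big].
\end{equation}
Each $F_i$ is $\nu$-strongly concave in $y$, and $L_0$-smooth for an absolute constant $L_0\ge1$. By Lemma~\ref{lem:gadget}, the primal function of the average is $\gamma\Phi_0$, where
\[
\Phi_0(x)=\sum_{k=0}^T\big(\Upsilon(x_k)-x_{k-1}x_k\big),\qquad x_{-1}\triangleq1 .
\]

\begin{lemma}\label{lem:chain}
For $T\ge1$, $\Phi_0(0)-\inf\Phi_0\le3T$. If $x_T=0$, then $\|\nabla\Phi_0(x)\|\ge8/9$.
\end{lemma}
\begin{proof}
Since $\Upsilon(a)-a^2\ge-5/4$, we have $\Phi_0\ge-\frac12-\frac54(T+1)$. This gives the first claim.

For the second, put $x_{T+1}=0$, so that $\partial_k\Phi_0=\Upsilon'(x_k)-x_{k-1}-x_{k+1}$. Let $-b=\min_{0\le k\le T}x_k\le0$. At a minimizing index, $\partial_k\Phi_0\le-8b$. At the first index with $x_k<1$, we have $\partial_k\Phi_0\le-1+b$. Finally, $\max\{8b,1-b\}\ge8/9$.
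\end{proof}

\begin{lemma}\label{lem:price}
Let $T\ge B$. On \eqref{eq:instance}, every run of a span protocol whose output has $x_T\ne0$ pays at least $T\lfloor\ell/B\rfloor\lambda$ in the long regime, and at least $\lfloor T/B\rfloor\lambda$ in the short regime.
\end{lemma}
\begin{proof}
For $1\le k\le T$, \emph{stage} $k$ consists of the coordinates $(x_{k-1},y^k)$. Stage $T+1$ is $x_T$. An agent \emph{reaches} stage $k$ when its memory first contains a vector that is nonzero on stage $k$ or a later stage. Time counts operations. Let $t_k$ be the first time at which some agent reaches stage $k$.

Let $\cW_k(i,t)$ be the span of the empty word and of certain words $(i_1,\dots,i_j)$ with $j\le\ell$. A word is included if it is carried by a walk that starts at $i_1$, no earlier than the time $i_1$ reaches stage $k$, and ends at $i$ at time $t$. These spaces grow along walks.

We claim that, until agent $i$ reaches stage $k+1$, the $y^k$-components of its memory at time $t$ lie in $\cW_k(i,t)$. Operations preserve this, since such an agent has heard only from agents that had not reached stage $k+1$. Its queries have $x_k=0$, so by (G2) the gate adds nothing to the $y^k$-gradient. The other terms do only four things. They create the empty word, rescale a level, delete the last letter of a word, or append the letter $i$. The last action requires $y^k\ne0$, so that $i$ has reached stage $k$. Each action preserves $\cW_k(i,t)$, which proves the claim.

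At a point that vanishes after stage $k$, only the derivative $\partial_a\Psi(0,\sqrt{\nu\ell}\,y^k_\ell)$ can give a nonzero gradient on later stages. An agent reaches stage $k+1$ either through such a query or along a walk from an agent that did. By (G2) and the claim:
\begin{quote}
$(*)$ If $i$ reaches stage $k+1$ at time $t$, then the length-$\ell$ part of $\cW_k(i,t)$ has overlap greater than $1/2$.
\end{quote}

In the long regime, $(*)$ and Lemma~\ref{lem:tensor} show that the operations between $t_k$ and $t_{k+1}$ cost more than $\lfloor\ell/B\rfloor\lambda$. Sum over $k$.

In the short regime, consider the operations between $t_k$ and $t_{k+B}$. Let $U_r$ consist of the agents of $U$ that reach stage $k+r-1$ by time $t_{k+B}$, and let $t_r(i)$ be the time at which $i$ does so. By $(*)$, these sets are nonempty and form a cascade. By (H2), the operations cost more than $\lambda$. There are $\lfloor T/B\rfloor$ disjoint windows of this kind.
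\end{proof}

\subsection{The Proof of the Lower Bound}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
First let $\kappa\ge L_0$. Take $\nu=L_0/\kappa$ and
\[
f_i(z)=\frac{L\varsigma^2}{L_0}F_i(z/\varsigma),\qquad\varsigma=\frac{9L_0\epsilon}{4L\gamma},\qquad T=\Big\lfloor\frac{c\gamma L\Delta}{\epsilon^2}\Big\rfloor .
\]
Each $f_i$ is $L$-smooth and $\mu$-strongly concave in $y$, and $\|\nabla f(0)\|=O(\epsilon)$. By Lemma~\ref{lem:chain}, the primal gap is at most $CT\epsilon^2/(L\gamma)\le\Delta$, and $\|\nabla\Phi(x)\|\ge2\epsilon$ whenever $x_T=0$. So the output has $x_T\ne0$ with probability at least $1/2$.

Lemmas~\ref{lem:alphabet} and~\ref{lem:gadget} give $\gamma\ge c/M$; if the letters were rescaled, then $s=1$ and $\gamma\ge c$. The hypothesis on $\epsilon$ therefore ensures $T\ge B$. In the long regime, $\sqrt s=\vartheta h(m_U/\nu)$. So in both regimes Lemmas~\ref{lem:gadget} and~\ref{lem:price} give expected price at least
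\[
c\,\frac{\lambda\vartheta\,h(m_U/\nu)}{B}\cdot\frac{L\Delta}{\epsilon^2}\ \ge\ \frac{c\,\Gamma}{B^4}\cdot\frac{L\Delta}{\epsilon^2}.
\]
The last step uses Lemma~\ref{lem:alphabet}, the bound $h(m_U/\nu)\ge h(\kappa m_U)/L_0$, and the possible factor $B$ from rescaling.

Now let $\kappa<L_0$, and take $\nu=1$. Replace the bracket in \eqref{eq:instance} by
\[
-q_i(-x_{k-1},x_k,y^k)+\gamma_1x_{k-1}^2+\gamma_2x_k^2 ,
\]
and regard all the variables as primal. The new average $F$ is $1$-strongly convex in $y$, and $\min_yF=\gamma\Phi_0$. Taking $L_0$ to bound its local smoothness constants as well, we have
\[
\gamma\|\nabla\Phi_0(x)\|\le(1+L_0)\|\nabla F(x,y)\| .
\]
The proof of Lemma~\ref{lem:price} is unaffected by these sign changes. Scale as before, with $\varsigma$ multiplied by $1+L_0$, and add a separate scalar dual variable $y'$ through the term $-\frac\mu2y'^2$. Since $h(m_U)\ge h(\kappa m_U)/L_0$, the same bound follows.
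\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:region}]
The first claim is Theorem~\ref{thm:lower}, applied for each $\pi$. For the converse, let $\mathbf u_\pi$ be the expected consumption of \mlda{} designed for the prices given by $\pi$. It does not depend on the instance. By Theorem~\ref{thm:upper} and \eqref{eq:region}, we have $\ip{\pi}{\mathbf u_\pi}\le\Lambda\ip{\pi}{\mathbf b}$ for a polylogarithmic $\Lambda$ independent of $\pi$.

Suppose that the convex hull of the vectors $\mathbf u_\pi$ misses the open set $\{\mathbf u:\mathbf u<2\Lambda\mathbf b\}$. A separating hyperplane then has a nonzero normal $\pi\ge0$ with $\ip{\pi}{\mathbf u_\pi}\ge2\Lambda\ip{\pi}{\mathbf b}$, a contradiction. So some mixture of these methods has expected consumption at most $2\Lambda\mathbf b$. Each method in the mixture has the accuracy and sample bounds of Theorem~\ref{thm:upper}.
\end{proof}

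\end{document}
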